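\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vk}{\mathbf{k}}

\title{Bilevel Optimization: Warm-Started Preconditioning\\ and a Sharp Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel optimizers spend most of their oracle calls in inner loops, and warm starts are the standard way to shorten these loops. We study how far this cost can be amortized in nonconvex-strongly-convex problems with condition number $\kappa$. For reaching a squared hypergradient norm $\epsilon$, the known bounds are $\widetilde\gO(\kappa^{3.5}\epsilon^{-1})$ and $\Omega(\kappa^{2.5}\epsilon^{-1})$. We show that the correct exponent depends on the lower-level dimension $q$. We propose preBiO, which warm-starts a preconditioner along with the iterates and makes $\gO(\kappa^3\epsilon^{-1}\min\{\sqrt\kappa,1+(q\sqrt\epsilon/\kappa)^{1/3}\})$ oracle calls. We then prove a lower bound for all deterministic algorithms, using hard instances that reuse the same $q$ coordinates many times. For $q\gtrsim\kappa^3$ and $\epsilon\lesssim\kappa^{-4}$, the optimal complexity is $\Theta(\kappa^3\epsilon^{-1})$ if and only if $q=\gO(\kappa/\sqrt\epsilon)$, and it is $\Theta(\kappa^{3.5}\epsilon^{-1})$ once $q\gtrsim\kappa^3/\sqrt\epsilon$. In between, the two bounds differ by at most $\kappa^{1/8}$. For problems whose lower-level solution map is $\gO(1)$-Lipschitz, they match across the whole transition and give an exact cube-root law.
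\end{abstract}

\section{Introduction}
Meta-learning and hyperparameter optimization lead to problems of the form
\begin{align}\label{eq:obj}
\min_{x\in\R^p}\Phi(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\argmin_{y\in\R^q}g(x,y),
\end{align}
where $g(x,\cdot)$ is strongly convex with condition number $\kappa$ and $\Phi$ may be nonconvex. The task is to find $x$ with $\|\nabla\Phi(x)\|^2\le\epsilon$.

\citet{ji2021} analyzed approximate implicit differentiation (AID) and iterative differentiation (ITD) for this problem. Their AID-BiO takes $\gO(\kappa^3\epsilon^{-1})$ outer steps. Each step solves the lower-level problem and a linear system, both started from the preceding solutions. This warm start makes the loop lengths independent of $\epsilon$, but the linear system still takes about $\sqrt\kappa$ Hessian-vector products per step. The resulting exponent $3.5$ is still the best known, and the best known lower bound has exponent $2.5$ \citep{chen2026}.

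A warm start works because consecutive inner problems are close. Their Hessians are close too, so what one inner loop learns about curvature could be used by later loops. Whether this pays off depends on how much there is to learn, that is, on $q$.
\begin{itemize}
\item Our first question is how much of the factor $\sqrt\kappa$ can be removed by carrying curvature from one outer step to the next.
\end{itemize}
The known lower bounds do not address this question. They spend a new lower-level coordinate on every oracle call, so $q$ is as large as the running time. A long run on a fixed model is in the opposite regime.
\begin{itemize}
\item Our second question is at what dimension the inner loops become unavoidable, even for an algorithm that makes far more than $q$ calls and remembers all the answers.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Upper bounds for deterministic bilevel optimization. Here $\bar q=q\sqrt\epsilon/\kappa$.}\label{tab:up}
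\begin{tabular}{|c|c|c|c|c|}\hline
Algorithm & Gc($f,\epsilon$) & Gc($g,\epsilon$) & JV($g,\epsilon$) & HV($g,\epsilon$)\\\hline\hline
AID-BiO \citep{ji2021} & $\gO(\kappa^3\epsilon^{-1})$ & $\gO(\kappa^4\epsilon^{-1})$ & $\gO(\kappa^3\epsilon^{-1})$ & $\gO(\kappa^{3.5}\epsilon^{-1})$\\\hline
ITD-BiO \citep{ji2021} & $\gO(\kappa^3\epsilon^{-1})$ & $\widetilde\gO(\kappa^4\epsilon^{-1})$ & $\widetilde\gO(\kappa^4\epsilon^{-1})$ & $\widetilde\gO(\kappa^4\epsilon^{-1})$\\\hline
preBiO (this paper) & $\gO(\kappa^3\epsilon^{-1})$ & $\gO(\kappa^3\epsilon^{-1})$ & $\gO(\kappa^3\epsilon^{-1})$ & $\gO(\kappa^3\epsilon^{-1}\min\{\sqrt\kappa,1+\bar q^{1/3}\})$\\\hline
\end{tabular}\\[2pt]
Gc, JV and HV count gradients, Jacobian-vector products and Hessian-vector products.
\caption{Lower bounds on the total number of oracle calls. Ours assume $\epsilon\lesssim\kappa^{-4}$.}\label{tab:low}
\begin{tabular}{|c|c|c|c|}\hline
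Source & Lower-level dimension & Lower bound & Attained by preBiO\\\hline\hline
\citet{chen2026} & $q\gtrsim\kappa^{2.5}\epsilon^{-1}$ & $\Omega(\kappa^{2.5}\epsilon^{-1})$ & --\\\hline
This paper & $\kappa^3\lesssim q\lesssim\kappa/\sqrt\epsilon$ & $\Omega(\kappa^3\epsilon^{-1})$ & yes\\\hline
This paper & $\kappa/\sqrt\epsilon\lesssim q\lesssim\kappa^3/\sqrt\epsilon$ & $\Omega(\kappa^3\epsilon^{-1}\bar q^{1/4})$ & within $\kappa^{1/8}$\\\hline
This paper & $q\gtrsim\kappa^3/\sqrt\epsilon$ & $\Omega(\kappa^{3.5}\epsilon^{-1})$ & yes\\\hline
\end{tabular}
\end{table}

\subsection{Main Contributions}
We first propose preBiO, which rebuilds a regularized preconditioner on a fixed schedule. As Table~\ref{tab:up} shows, three of its four oracle counts are $\gO(\kappa^3\epsilon^{-1})$ in every dimension. The fourth improves on $\kappa^{3.5}\epsilon^{-1}$ whenever $q\ll\kappa^{2.5}/\sqrt\epsilon$, and by the full factor $\sqrt\kappa$ when $q\lesssim\kappa/\sqrt\epsilon$. The bounds contain no logarithms and do not depend on $p$.

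We then prove the lower bounds in Table~\ref{tab:low}, which are our main technical contribution. They identify $q\asymp\kappa/\sqrt\epsilon$ as the threshold for amortizing the inner loops to a constant cost per outer step. Above it, every deterministic algorithm pays a factor that grows polynomially in $q$ until it reaches $\sqrt\kappa$. The last row also closes the gap between the exponents $2.5$ and $3.5$ left open by \citet{chen2026}.

Both theorems are stated in terms of the Lipschitz constant $S\le\kappa$ of $y^*(\cdot)$, and the tables show the worst case $S=\kappa$. The bounds always agree within a factor $S^{1/8}$, so for $S=\gO(1)$ they determine the entire transition. For large $S$ we do not determine the exponent in the intermediate range.

\subsection{Related Work}
{\bf Bilevel optimization approaches}: Nonasymptotic rates for \eqref{eq:obj} go back to \citet{ghadimi2018}. We take the assumptions, the four oracle counts and the warm start of both inner variables from \citet{ji2021}. With accelerated inner loops, the total complexity $\widetilde\gO(\kappa^{3.5}\epsilon^{-1})$ is also attainable from gradients alone \citep{chen2025,chen2026}.

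\noindent{\bf Reusing curvature}: Keeping a Hessian for many steps is a classical idea \citep{shamanskii1967}. \citet{doikov2023} balanced the refresh period against the dimension, and \citet{yang2026} did so in a second-order bilevel method. Other bilevel methods share quasi-Newton matrices \citep{ramzi2022}, take inexact Newton steps \citep{dong2025}, or use Kronecker-factored curvature \citep{liao2026}. Our algorithm belongs to this line. We are not aware of an earlier lower bound on what such reuse can achieve.

\noindent{\bf Lower bounds}: We use the resisting oracle of \citet{nemirovski1983} and gated nonconvex chains in the style of \citet{carmon2020}. Slowing each link by a tridiagonal block comes from minimax optimization \citep{li2021,zhang2021} and was brought to bilevel problems by \citet{ji2025} and \citet{chen2026}. Letting $f$ read off one lower-level coordinate follows \citet{kwon2024}. For stochastic first-order oracles, \citet{pan2026} give tight dimension-free bounds. The effect of dimension on single-level stationary points is studied by \citet{bubeck2020} and \citet{hollender2023}.

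\section{Algorithms}\label{sec:alg}
Write $z=(x,y)$, $H(z)=\nabla_y^2g(z)$ and $J(z)=\nabla_x\nabla_yg(z)\in\R^{p\times q}$. We choose units in which $\kappa^{-1}I\preceq H\preceq I$, and let $S\in[1,\kappa]$ be a Lipschitz constant of $y^*(\cdot)$. Implicit differentiation \citep[Proposition~1]{ji2021} gives
\begin{align}\label{eq:hyper}
\nabla\Phi(x)=\bar\nabla(x,y^*(x)),\qquad \bar\nabla(z):=\nabla_xf(z)-J(z)H(z)^{-1}\nabla_yf(z).
\end{align}

\subsection{An Inner Solver with an Outdated Preconditioner}
The usual guarantee for preconditioned conjugate gradients is in the energy norm. Converting it to the Euclidean norm would cost a factor $\log\kappa$, so we use a fixed polynomial instead. Let $T_{2N+1}$ be the Chebyshev polynomial of degree $2N+1$, and define
\begin{align*}
p_N(\lambda)=\frac{(-1)^NT_{2N+1}(\sqrt\lambda)}{(2N+1)\sqrt\lambda},\qquad s_N(\lambda)=\frac{1-(1-\lambda)p_N(\lambda)}{\lambda},\qquad \Pi(H,P)=s_N(P^{-1}H)P^{-1}.
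\end{align*}
Both $p_N$ and $s_N$ are polynomials of degree $N$, since $p_N(0)=1$. Applying $\Pi(H,P)$ to a vector therefore takes $N$ products with $H$.

\begin{proposition}\label{prop:solver}
If $\kappa^{-1}I\preceq H\preceq P\preceq H+\frac r\kappa I$, then $\Pi=\Pi(H,P)$ satisfies
$\|I-\Pi H\|=\|I-H\Pi\|\le\frac{\sqrt r}{2N+1}$.
\end{proposition}

\subsection{Algorithm for Bilevel Optimization}
Algorithm~\ref{alg:main} takes outer steps of fixed length. After each one, it corrects $y$ and the linear-system variable $v$ by one application of $\Pi$ each. This maintains
\begin{align}\label{eq:inv}
\|y_k-y^*(x_k)\|\le\eta,\qquad\|H(z_k)v_k-\nabla_yf(z_k)\|\le\kappa\eta,\qquad\text{where } z_k=(x_k,y_k).
\end{align}
The parameter $r$ sets how outdated $P$ may become. The amortized cost of an outer step is of order $\sqrt r+q\sqrt\epsilon/(rS)$, and balancing these two terms produces the cube root.

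\begin{algorithm}[t]
\caption{Bilevel optimizer with a warm-started preconditioner (preBiO)}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\kappa,S,\epsilon$ and $r\in[1,\kappa]$.
\STATE Set $\eta=\frac{\sqrt\epsilon}{40\kappa S}$, $N=\lceil7\sqrt r\rceil$, $R=\lceil rS/\sqrt\epsilon\rceil$, $P=I$, $x_0=0$. Compute $y_0,v_0$ satisfying \eqref{eq:inv}.
\FOR{$k=0,1,2,\dots$}
\STATE $\widehat\nabla_k=\nabla_xf(z_k)-J(z_k)v_k$. If $\|\widehat\nabla_k\|\le\sqrt\epsilon/2$, return $x_k$.
\STATE If $r<\kappa$ and $R$ divides $k$, form $P=H(z_k)+4R\eta I$ from $q$ Hessian-vector products.
\STATE $x_{k+1}=x_k-\frac\eta S\widehat\nabla_k/\|\widehat\nabla_k\|$ and $z_k'=(x_{k+1},y_k)$
\STATE $y_{k+1}=y_k-\Pi(H(z_k'),P)\,\nabla_yg(z_k')$
\STATE $v_{k+1}=v_k-\Pi(H(z_{k+1}),P)\,\big(H(z_{k+1})v_k-\nabla_yf(z_{k+1})\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Definitions and Assumptions}
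The first two assumptions are those of \citet{ji2021}, with the Lipschitz constants normalized to one.

\begin{assum}\label{as:geo}
The function $g$ is twice differentiable and $\mu$-strongly-convex in $y$, where $\mu=1/\kappa$.
\end{assum}
\begin{assum}\label{as:lip}
The maps $f$, $\nabla f$, $\nabla g$, $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are $1$-Lipschitz on $\R^p\times\R^q$.
\end{assum}
\begin{assum}\label{as:init}
We have $\Phi(0)-\inf\Phi\le1$ and $\|y^*(0)\|\le1$, and $y^*(\cdot)$ is $S$-Lipschitz with $1\le S\le\kappa$.
\end{assum}
Assumptions~\ref{as:geo} and~\ref{as:lip} already make $y^*(\cdot)$ $\kappa$-Lipschitz, so $S=\kappa$ is the standard class.

\begin{definition}
An oracle call at $(z,d)\in\R^{p+q}\times\R^{p+q}$ returns $f(z)$, $g(z)$, $\nabla f(z)$, $\nabla g(z)$ and $\nabla^2g(z)d$. A deterministic algorithm chooses each query, and its output, as an arbitrary function of the earlier answers.
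\end{definition}
\begin{definition}
A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|^2\le\epsilon$. The optimal complexity $\gC(\kappa,S,q,\epsilon)$ is the least number of calls within which, for every $p$, some deterministic algorithm outputs an $\epsilon$-stationary point on all problems satisfying Assumptions~\ref{as:geo}--\ref{as:init}.
\end{definition}
This model covers deterministic AID, ITD, penalty and quasi-Newton methods. It does not charge for memory or arithmetic. Throughout, $\gO$, $\Omega$, $\Theta$, $\lesssim$ and $\asymp$ hide only absolute constants, and $\widetilde\gO$ also hides logarithms.

\section{Main Results for Bilevel Optimization}
Both results depend on the dimension through the ratio $\bar q=q\sqrt\epsilon/S$.

\subsection{Upper Bound}
\begin{theorem}[preBiO]\label{th:up}
Suppose Assumptions~\ref{as:geo}--\ref{as:init} hold and $\epsilon\le1$. Choose $r=\min\{\kappa,\max\{1,\bar q^{2/3}\}\}$. Then preBiO returns an $\epsilon$-stationary point after at most $160\kappa S^2/\epsilon$ outer steps, with the following complexities.
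\begin{itemize}
\item Gradients and Jacobian-vector products: $\mathrm{Gc}(f,\epsilon)$, $\mathrm{Gc}(g,\epsilon)$ and $\mathrm{JV}(g,\epsilon)$ are $\gO(\kappa S^2\epsilon^{-1})$.
\item Hessian-vector products: $\mathrm{HV}(g,\epsilon)=\gO\big(\kappa S^2\epsilon^{-1}\min\{\sqrt\kappa,\,1+\bar q^{1/3}\}\big)$.
\end{itemize}
\end{theorem}

\subsection{Lower Bound}
\begin{theorem}[All deterministic algorithms]\label{th:low}
There is an absolute constant $C$ such that, if $\kappa\ge C$, $1\le S\le\kappa$, $q\ge C\kappa S^2$ and $\epsilon\le(C\kappa S)^{-2}$, then
\begin{align*}
\gC(\kappa,S,q,\epsilon)=\Omega\Big(\frac{\kappa S^2}{\epsilon}\Big(1+\min\Big\{\sqrt\kappa,\ \bar q^{1/3},\ \Big(\frac\kappa S\Big)^{1/8}\bar q^{1/4}\Big\}\Big)\Big).
\end{align*}
\end{theorem}
Since $\min\{\sqrt\kappa,\bar q^{1/3}\}\le\kappa^{1/8}\bar q^{1/4}$, the two theorems differ by a factor $\gO(S^{1/8})$. They match whenever $\bar q\lesssim(\kappa/S)^{3/2}$ or $\bar q\gtrsim\kappa^{3/2}S^{1/2}$. The extreme values of $S$ give the following.

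\begin{corollary}\label{cor:main}
Under the conditions of Theorem~\ref{th:low}:
\begin{itemize}
\item For $S=\kappa$, we have $\gC=\Theta(\kappa^3\epsilon^{-1})$ if $q=\gO(\kappa/\sqrt\epsilon)$. Conversely, $\gC/(\kappa^3\epsilon^{-1})\to\infty$ whenever $\kappa$ and $q\sqrt\epsilon/\kappa$ both tend to infinity. If $q=\Omega(\kappa^3/\sqrt\epsilon)$, then $\gC=\Theta(\kappa^{3.5}\epsilon^{-1})$.
\item For $S=\gO(1)$, we have $\gC=\Theta\big(\kappa\epsilon^{-1}\min\{\sqrt\kappa,\,1+(q\sqrt\epsilon)^{1/3}\}\big)$.
\end{itemize}
\end{corollary}

The proof of Theorem~\ref{th:low} has three ingredients, one for each factor in the bound.

First, progress is stored in $x$, while $y$ serves as reusable workspace. An algorithm must find about $1/\epsilon$ hidden directions of $x$, which we call keys. Each key is unlocked by an \emph{episode}, a chain of $m=\kappa S^2$ links hidden in the workspace. A clock coordinate selects the current episode, and the hypergradient pushes the clock back if it runs ahead of the keys.

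Second, an episode needs curvature $\kappa$ in $y$, which $f$ is not allowed to have. It must therefore be encoded in the third derivative of $g$. For a standard chain, the contributions of the $m$ links add up and violate Assumption~\ref{as:lip}. We give the episode a clock of its own and stretch a link at distance $t$ from that clock by a factor of about $|t|^{1/3}$. This makes the contributions summable and keeps the gradient large.

Third, each link is slowed by a tridiagonal block of length $n$ in $\nabla_y^2g$. An algorithm could learn this Hessian in $q$ calls, so we replace it by a new one as the clock advances. The Lipschitz condition on the Hessian limits the speed of replacement and gives $n\lesssim\bar q^{1/3}$. Keeping $g$ convex imposes a second limit in our construction, which gives the last term in Theorem~\ref{th:low}.

\section{Applications to Meta-Learning}
In the meta-learning problem of \citet{ji2021}, $x$ parameterizes a shared embedding and $y$ collects one linear head of dimension $q_0$ per task. The lower-level objective is a sum over tasks, so $H$ is block diagonal. Multiplying $H$ by the vector that selects coordinate $i$ of every head returns column $i$ of every block. Line 5 of Algorithm~\ref{alg:main} thus needs only $q_0$ products. This line is the only place where $q$ enters the proof of Theorem~\ref{th:up}.

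\begin{corollary}
If such a problem satisfies Assumptions~\ref{as:geo}--\ref{as:init}, then Theorem~\ref{th:up} holds with $q_0$ in place of $q$. In particular, for $q_0\lesssim\kappa/\sqrt\epsilon$, preBiO makes $\gO(\kappa^3\epsilon^{-1})$ full-batch oracle calls, regardless of the number of tasks and the size of the embedding.
\end{corollary}
The price is storing and occasionally factoring one $q_0\times q_0$ matrix per task.

\section{Conclusion}
The inner loops of a bilevel optimizer can be amortized to constant cost precisely when $q\lesssim S/\sqrt\epsilon$, and a warm-started preconditioner achieves this. Three questions remain open. The first is the exponent in the range $(\kappa/S)^{3/2}\ll\bar q\ll\kappa^{3/2}S^{1/2}$. The second is the complexity when $q\ll\kappa S^2$ or $\epsilon\gg(\kappa S)^{-2}$. The third is whether randomized algorithms obey the same threshold.

\newpage
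\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Proof of Proposition~\ref{prop:solver}}
Let $\widetilde H=P^{-1/2}HP^{-1/2}$, so that $0\prec\widetilde H\preceq I$. The matrix $\Pi=P^{-1/2}s_N(\widetilde H)P^{-1/2}$ is symmetric, so the two norms are equal. By the definition of $s_N$,
\[
I-\Pi H=\big[P^{-1/2}p_N(\widetilde H)\big]\big[P^{-1/2}(P-H)\big].
\]
For every $v$ we have $\|P^{-1/2}v\|^2\le\kappa\,v^\top\widetilde Hv$. Also $\lambda p_N(\lambda)^2\le(2N+1)^{-2}$ on $[0,1]$. The first bracket therefore has norm at most $\sqrt\kappa/(2N+1)$. Since $0\preceq P-H\preceq P$, the second has norm at most $\|P-H\|^{1/2}\le\sqrt{r/\kappa}$. \qed

\section{Proof of Theorem~\ref{th:up}}
\begin{lemma}\label{le:reg}
Let $Z(z)=H(z)^{-1}J(z)^\top$ and $z^*=(x,y^*(x))$. For every $z$,
\[
\|Z(z)-Z(z^*)\|\le2\kappa S\|z-z^*\|,\qquad\|\bar\nabla(z)-\nabla\Phi(x)\|\le4\kappa S\|z-z^*\|.
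\]
In particular, $\nabla\Phi$ is $8\kappa S^2$-Lipschitz.
\end{lemma}
\begin{proof}
The Jacobian of $y^*$ is $-Z(z^*)$, so $\|Z(z^*)\|\le S$. The first bound follows from
\[
Z(z)-Z(z^*)=H(z)^{-1}\big[(J(z)-J(z^*))^\top-(H(z)-H(z^*))Z(z^*)\big].
\]
With \eqref{eq:hyper} and $\|\nabla f\|\le1$, it gives the second bound with constant $1+S+2\kappa S\le4\kappa S$. The last claim holds because $x\mapsto(x,y^*(x))$ is $2S$-Lipschitz.
\end{proof}

\begin{lemma}\label{le:track}
All iterates satisfy \eqref{eq:inv} and $\|z_{k+1}-z_k\|\le4\eta$.
\end{lemma}
\begin{proof}
Note that $\kappa\eta\le1/40$. If $r<\kappa$, every $z$ within distance $4R\eta$ of the last refresh point satisfies $H(z)\preceq P\preceq H(z)+8R\eta I$, and $8R\eta\le r/\kappa$. If $r=\kappa$, then $P=I$ satisfies the hypothesis of Proposition~\ref{prop:solver} at every $z$. At all such points, $\|I-\Pi H\|\le1/14$ and hence $\|\Pi\|\le2\kappa$.

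We use induction on $k$. Earlier steps have length at most $4\eta$ and $\|z_k'-z_k\|\le\eta$, so the above applies at $z_k'$. The error $e=y_k-y^*(x_{k+1})$ has norm at most $2\eta$. By Taylor's theorem, $\nabla_yg(z_k')=H(z_k')e+e'$ with $\|e'\|\le2\eta^2$. Thus
\[
\|y_{k+1}-y^*(x_{k+1})\|=\|(I-\Pi H(z_k'))e-\Pi e'\|\le\eta/7+4\kappa\eta^2\le\eta.
\]
It follows that $\|y_{k+1}-y_k\|\le3\eta$ and $\|z_{k+1}-z_k\|\le4\eta$, so the contraction also holds at $z_{k+1}$. By \eqref{eq:inv}, $\|v_k\|\le2\kappa$. Therefore
\[
\|H(z_{k+1})v_k-\nabla_yf(z_{k+1})\|\le\kappa\eta+8\kappa\eta+4\eta\le13\kappa\eta.
\]
Line 8 multiplies this residual by $I-H(z_{k+1})\Pi$, which restores \eqref{eq:inv}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:up}]
We have $\widehat\nabla_k-\bar\nabla(z_k)=-Z(z_k)^\top(H(z_k)v_k-\nabla_yf(z_k))$. The two lemmas give $\|Z(z_k)\|\le2S$, and then $\|\widehat\nabla_k-\nabla\Phi(x_k)\|\le6\kappa S\eta<\sqrt\epsilon/2$. The output is therefore $\epsilon$-stationary. Every step taken satisfies
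\[
\Phi(x_k)-\Phi(x_{k+1})\ge\frac\eta S\Big(\frac{\sqrt\epsilon}2-6\kappa S\eta\Big)-4\kappa S^2\frac{\eta^2}{S^2}=\frac{\epsilon}{160\kappa S^2},
\]
so there are at most $K=160\kappa S^2/\epsilon$ steps.

A step uses $\gO(1)$ gradients, one Jacobian-vector product and $2N+1=\gO(\sqrt r)$ Hessian-vector products. If $r<\kappa$, then $R\le K$, and the refreshes cost at most $2qK/R\le2K\bar q/r\le2K\sqrt r$ products in total.

Finally, accelerated gradient descent from $0$ gives $y_0$. Repeating the update in line 8 at $z_0$, with $P=I$ and $N=\lceil7\sqrt\kappa\rceil$, gives $v_0$. Both take $\gO(\sqrt\kappa\log(2\kappa/\epsilon))=\gO(K)$ calls.
\end{proof}

\section{Supporting Lemmas for Theorem~\ref{th:low}}
We write $\|\nabla^kG\|$ for the operator norm of the $k$-th derivative. Fix $C^\infty$ functions on $\R$ with the following properties.
\begin{itemize}
\item $\Gamma$ is even, takes values in $[0,1]$, equals $0$ on $[-1,1]$, and equals $1$ on $[2,\infty)$.
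\item $\Sigma$ and $V$ are odd, nondecreasing, and constant on $[3,\infty)$. Moreover, $\Sigma(t)=t$ on $[-1,1]$, $V=0$ on $[-\frac12,\frac12]$, and $V'=1$ on $[1,2]$.
\item $U$ is nondecreasing, zero on $(-\infty,-\frac14]$, constant on $[\frac54,\infty)$, and $\sum_{\ell\in\mathbb Z}U'(t-\ell)=1$.
\item $\Lambda\ge0$, $|\Lambda'|\le1$, and $\Lambda(t)=|t|$ for $|t|\ge\frac14$.
\item $\omega$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $[-\frac13,\frac13]$.
\end{itemize}
The absolute constants $B,\gamma_1,\gamma_2,r_0,\nu,c_0$ below are chosen in this order.

\subsection{A Slow Link}
\begin{lemma}\label{le:link}
For every integer $n\ge0$, there is a tridiagonal matrix $M$ indexed by $0,\dots,n$ such that $0\preceq M\preceq4n^2I$, and both $\alpha_0=[(I+M)^{-1}]_{00}$ and $\alpha_n=[(I+M)^{-1}]_{n0}$ lie in $[\frac1{24},1]$.
\end{lemma}
\begin{proof}
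For $n=0$, take $M=0$. Otherwise, let $d_0=d_n=n$ and $d_i=1$ for $0<i<n$. Write $\bar v_i=v_i/\sqrt{d_i}$ and define $v^\top Mv=n^2\sum_{i=1}^n(\bar v_i-\bar v_{i-1})^2$. Then $0\preceq M\preceq4n^2I$, and so $\alpha_0,\alpha_n\le1$.

Let $v$ be column $0$ of $(I+M)^{-1}$, and put $\Delta_i=n(\bar v_{i-1}-\bar v_i)$. Rows $n,\dots,1$ of the linear system read $\Delta_n=\bar v_n$ and $\Delta_i=\Delta_{i+1}+\bar v_i/n$. Summing all rows with weights $\sqrt{d_i}$ gives $\sum_id_i\bar v_i=\sqrt n$. Hence $\bar v_0\ge\dots\ge\bar v_n>0$. When $i$ decreases by one, $\max\{\bar v_i,\Delta_i\}$ grows by a factor at most $(1+1/n)^2$, so $\bar v_0\le8\bar v_n$. Since $\sum_id_i\le3n$, we get $\alpha_0\ge\alpha_n=\sqrt n\,\bar v_n\ge1/24$.
\end{proof}

\subsection{A Chain with a Clock}
For a clock $s\in\R$ and $\zeta\in\R^m$, set $\zeta_\ell=2$ for $\ell\le0$ and $\zeta_\ell=0$ for $\ell>m$. Call $\ell$ \emph{on} if $|\zeta_\ell|\ge2$ and \emph{off} if $|\zeta_\ell|\le1$. Define
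\[
\gR_m(s,\zeta)=-2\sum_{\ell=-2m}^mU(s-\ell)\Gamma(\zeta_\ell)-\sum_{\ell=1}^m\big[BV(\zeta_\ell)+\Gamma(\zeta_{\ell+1})\Sigma(\zeta_\ell)\big].
\]
We will apply the next lemma twice, once inside an episode and once to the keys.

\begin{lemma}\label{le:clock}
Let $B$ be a sufficiently large constant, and let $\Psi=m\Lambda(s/m+1)+\gR_m(s,\zeta)+\Upsilon(s,\zeta)$. Write $\partial_\ell=\partial/\partial\zeta_\ell$. Suppose that, at a given point:
\begin{itemize}
\item $|\partial_s\Upsilon|\le\frac12$ and $|\partial_\ell\Upsilon|\le\frac B2$ for all $\ell$, and $\partial_\ell\Upsilon\le0$ whenever $\ell$ is off;
\item $|\partial_s\Psi|<\frac12$, and $|\partial_\ell\Psi|<\frac12$ whenever $|\ell-s|\le2$.
\end{itemize}
Then there is $j\in\{1,\dots,m+1\}$ such that $|s-j|<\frac14$, $j-1$ is on, and $j$ is off. If $j\le m$, then $\partial_j\Psi\le\partial_j\Upsilon$.
\end{lemma}
\begin{proof}
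If $1\le|\zeta_\ell|\le2$, then $\partial_\ell\Psi\le-B/2+\gO(1)\le-1$. Hence every index within distance $2$ of $s$ is on or off. If $\ell\in\{1,\dots,m\}$ is off, then $\Gamma'(\zeta_\ell)=0$, and so
\begin{align}\label{eq:off}
\partial_\ell\Psi\le-\Gamma(\zeta_{\ell+1})+\partial_\ell\Upsilon.
\end{align}
By hypothesis, the number $\beta=\Lambda'(s/m+1)-2\sum_{\ell\ge-2m}U'(s-\ell)\Gamma(\zeta_\ell)$ satisfies $|\beta|<1$. Only indices in $(s-\frac54,s+\frac14)$ contribute to the sum.

If $s\le-5m/4$, then $\Lambda'=-1$. If $-5m/4\le s\le3/4$, then the sum equals $1$. Both cases give $\beta\le-1$. Hence $s>3/4$, $\Lambda'=1$, and the sum is a convex combination of zeros and ones. As $|\beta|<1$, two indices $j-1$ and $j$ contribute, one on and one off. This forces $|s-j|<\frac14$ and $1\le j\le m+1$. If $j-1$ were off and $j$ on, \eqref{eq:off} would give $\partial_{j-1}\Psi\le-1$. The last claim also follows from \eqref{eq:off}.
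\end{proof}

\subsection{An Episode}
Define the stretching factor
\[
A(t)=\Big(\frac{1+t^2}{1+t^2/m^2}\Big)^{1/6}.
\]
It satisfies $1\le A\le m^{1/3}$ and $A(t)^3\asymp\min\{1+|t|,m\}$. Also, $|(\log A)^{(k)}(t)|\lesssim(1+|t|)^{-k}$ for $k=1,2,3$.

For $s,\theta\in\R$ and $u,u'\in\R^m$, put $\zeta_\ell=u_\ell/A(s-\ell)$, $\zeta'_\ell=u'_\ell/A(s-\ell)$ and $\zeta'_0=2$. Let
\begin{align}\label{eq:G}
G(s,u,u',\theta)={}&\gR_m(s,\zeta)-\sum_{\ell=1}^m\Gamma(\zeta'_{\ell-1})\Sigma(\zeta_\ell)-\Gamma(\zeta'_m)\Sigma(\theta)\nonumber\\
&-\sum_{\ell=0}^{2m}\big[U(\theta-\ell-\tfrac34)-U(-\theta-\ell-\tfrac34)\big],
\end{align}
and write $G^\circ(s,u,\theta)=G(s,u,u,\theta)$.

We also need a version of $bG$, with a new scalar variable $b$, whose third derivative is bounded. As in the extension method of \citet{whitney1934}, we cut off each piece at its own scale. Define $\widehat G(s,u,u',\theta,b)$ by multiplying every summand of \eqref{eq:G}, including those inside $\gR_m$, by $A_*^2\Sigma(b/A_*^2)$. The \emph{scale} $A_*$ of a summand is
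\begin{itemize}
\item $A(\pm\theta-\ell)$ for $U(\pm\theta-\ell-\frac34)$;
\item $1$ for $\Gamma(\zeta_m')\Sigma(\theta)$;
\item $A(s-\ell)$ for every other summand with index $\ell$.
\end{itemize}
Since $A_*\ge1$, we have $\widehat G=bG$ whenever $|b|\le1$.

\begin{lemma}\label{le:episode}
The following hold, with an absolute constant $c_1>0$.
\begin{itemize}
\item[(a)] $|G|\lesssim m$ and $|\langle u,\nabla_uG^\circ\rangle+\theta\,\partial_\theta G^\circ|\lesssim m$.
\item[(b)] The function $\Psi=m\Lambda(s/m+1)+G^\circ$ satisfies $\|\nabla\Psi\|\ge c_1$ whenever $|\theta|\le2m$.
\item[(c)] $\|\nabla G\|\lesssim m^{2/3}$, $\|\nabla^2G\|+\|\nabla^3G\|\lesssim1$, and $\|\nabla^k\widehat G\|\lesssim m^{2(3-k)/3}$ for $k=0,1,2,3$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) There are $\gO(m)$ bounded summands, and $\Gamma',\Sigma',V'$ vanish outside $[-3,3]$. Moreover, $\partial_\theta G$ is bounded and vanishes for $|\theta|>2m+3$.

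(b) Every summand is nonincreasing in $\theta$. If $1\le|\theta|\le2m$, the last sum in \eqref{eq:G} gives $\partial_\theta\Psi\le-1$.

Now fix $|\theta|\le1$, and regard $\Psi$ as a function $\widetilde\Psi$ of $(s,\zeta)$. It has the form in Lemma~\ref{le:clock}, with $\Upsilon$ independent of $s$ and of $B$. The first hypothesis of that lemma therefore holds for large $B$. By the chain rule,
\[
\partial_\ell\widetilde\Psi=A(s-\ell)\,\partial_{u_\ell}\Psi,\qquad\partial_s\widetilde\Psi=\partial_s\Psi+\sum_\ell A'(s-\ell)\,\zeta_\ell\,\partial_{u_\ell}\Psi.
\]
Here $\partial_{u_\ell}\Psi=0$ if $|\zeta_\ell|>3$, and $|A'(t)|\lesssim(1+|t|)^{-2/3}$ is square summable. So if $\|\nabla\Psi\|<c_1$ for a small enough $c_1$, the second hypothesis holds too, and we obtain an index $j$. If $j\le m$, then $\partial_j\widetilde\Psi\le\partial_j\Upsilon=-1$. If $j=m+1$, then $\partial_\theta\Psi\le-1$. Either is a contradiction.

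(c) Call $s,\theta,b$ the shared variables and the entries of $u,u'$ the private ones. Consider a summand of scale $A_*$. It has size $\gO(1)$ in $G$ and $\gO(A_*^2)$ in $\widehat G$. Each derivative in a private variable gains a factor $A_*^{-1}$, and each derivative in a shared variable gains at least $A_*^{-2}$. This follows from the bounds on $\log A$ and three facts: $A(t\pm1)\asymp A(t)$; the functions $\Gamma',\Sigma',V'$ have compact support; and $U'$ is nonzero only where $A_*\asymp1$.

Hence a derivative of order $k$ with $i$ private indices is $\gO(A_*^{h-2k+i})$, where $h=0$ for $G$ and $h=2$ for $\widehat G$. Each summand involves $\gO(1)$ private variables, and each private variable occurs in $\gO(1)$ summands. Evaluating the $k$-th derivative on unit vectors and applying the Cauchy--Schwarz inequality, we bound its norm by a constant times
\begin{align}\label{eq:tensor}
\sum A_*^{h-2k}+\Big(\sum A_*^{2(h-2k+1)}\Big)^{1/2}+\max A_*^{h-k}.
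\end{align}
The sums and the maximum run over all summands. The three terms correspond to $i=0$, $i=1$ and $i\ge2$, so the second occurs only for $k\ge1$ and the third only for $k\ge2$. Now
\[
\sum A_*^{-4}\lesssim\sum_{t\ge1}t^{-4/3}+m\cdot m^{-4/3}\lesssim1.
\]
Since $1\le A_*\le m^{1/3}$, it follows that $\sum A_*^\sigma\lesssim m^{\max\{\sigma+4,0\}/3}$ for every $\sigma$. Substituting this in \eqref{eq:tensor} proves (c).
\end{proof}

\section{Proof of Theorem~\ref{th:low}}
We first build instances that satisfy the assumptions up to absolute constants, and normalize them at the end. Until then, $1\le S\le\kappa$ and $n\ge0$ are integers and $\delta>0$, subject to
\[
\kappa S\delta\le c_0,\qquad n^2\le\nu\kappa,
\]
where $\nu,c_0\in(0,1)$ are small constants. Set
\[
\mu=\frac1\kappa,\qquad m=\kappa S^2,\qquad\eta=\frac{\delta}{\kappa S},\qquad T=\lceil\delta^{-2}\rceil,\qquad a=\frac{\mu n^2}\nu\le1.
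\]
We will use the relations
\begin{align}\label{eq:rel}
S\delta/\eta=m,\qquad\kappa\eta^2=\delta^2/m,\qquad\kappa\eta m\le c_0,\qquad m^{2/3}\le\kappa S=\delta/\eta.
\end{align}
Let $E$ be the smallest positive multiple of $8$ such that
\begin{align}\label{eq:D}
D:=S\delta E\ge\max\{a,\sqrt{Sa^3}\}.
\end{align}
Then $E\le8+1/\delta\le T/2$.

\subsection{Hidden Vectors and the Upper-Level Landscape}
Episodes are indexed by $j=1,\dots,T$. For $i=1,\dots,\lfloor T/E\rfloor-1$, \emph{epoch} $i$ consists of the episodes with $|j-iE|\le E/8$. These episodes are \emph{active}, and the others are \emph{idle}. At least $T/12$ episodes are active.

An active episode $j$ has the ordered list of \emph{work vectors}
\[
\ve_{j,1,0},\dots,\ve_{j,1,n},\ \ve_{j,2,0},\dots,\ve_{j,2,n},\ \dots,\ \ve_{j,m,n},\ \vh_j\ \in\R^{2Q}.
\]
The vectors $\ve_{j,\ell,0}$ and $\vh_j$ lie in $\R^Q\times\{0\}$, which we identify with $\R^Q$. The others lie in $\{0\}\times\R^Q$. The work vectors of one epoch are orthonormal and are ordered by episode. \emph{No relation is required between the vectors of different epochs.} We take $Q$ to be four times the number of work vectors in one epoch. Then $Q\lesssim Em(n+1)$, and \eqref{eq:D} gives
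\begin{align}\label{eq:Q}
Q\lesssim\kappa S^2\ \text{ if }n=0,\qquad Q\lesssim\frac S\delta\,n^3\max\{1,n\sqrt{S/\kappa}\}\ \text{ if }n\ge1.
\end{align}
There are also orthonormal \emph{key vectors} $\vk_1,\dots,\vk_T$ in a space of dimension $T+Tm(n+1)$.

The upper-level variable is $x=\delta X$ with $X=(t,\bar s,\xi,\xi')$. Here $t,\bar s\in\R$, $\xi\in\R^Q$, and $\xi'$ lies in the key space. Put $k_j=\langle\vk_j,\xi'\rangle$ and $k_0=2$. For active $j$, define
\begin{align*}
\chi_j&=\omega(t-j)\,\Gamma(k_{j-1})\,\big(1-\Gamma(\|\xi\|/r_0)\big),\qquad\rho_j=\Gamma(\langle\vh_j,\xi\rangle),\\
G_j^\circ&=G^\circ\big(m\bar s,\ (m\langle\ve_{j,\ell,0},\xi\rangle)_\ell,\ m\langle\vh_j,\xi\rangle\big).
\end{align*}
For idle $j$, put $\rho_j=1$. Finally, let
\begin{align*}
F_0(X)={}&T\Lambda(t/T+1)+\gR_T(t,k)+\gamma_1\Lambda(\bar s+1)\\
&+\gamma_2\Big[\sqrt{1+\|\xi\|^2}-\sum_{j=1}^T\omega(t-j)\Gamma(k_{j-1})\rho_j\Sigma(k_j)\Big],\\
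F(X)={}&F_0(X)+\frac{\gamma_1}m\sum_{j\text{ active}}\chi_jG_j^\circ.
\end{align*}
Near any point, at most one of the factors $\omega(t-j)$ is nonzero.

\begin{lemma}\label{le:land}
For suitable constants $1>\gamma_1>\gamma_2>0$ and $r_0\ge1$, we have $\|\nabla F(X)\|\ge\gamma_2/2$ whenever $k_T=0$. Moreover, $F(0)-\inf F\lesssim T$, $\|\nabla F_0\|\lesssim\sqrt T$ and $\|\nabla^2F_0\|\lesssim1$.
\end{lemma}
\begin{proof}
The function $\gR_T$ is $\gO(T)$ and has bounded partial derivatives. Its Hessian is banded in $k$ and has $\gO(1)$ nonzero entries involving $t$. Together with Lemma~\ref{le:episode}(a), this gives the last three bounds.

Suppose $k_T=0$ and $\|\nabla F\|<\gamma_2/2$. We apply Lemma~\ref{le:clock} in the variables $(t,k)$, where $\Upsilon$ collects the terms containing $\gamma_1$ or $\gamma_2$. The partial derivatives of $\Upsilon$ in these variables are $\gO(\gamma_1)$, and they are nonpositive in keys that are off. So the lemma applies if $\gamma_1$ is small. It yields $j$ with $|t-j|<\frac14$, key $j-1$ on and key $j$ off. Since $k_T=0$, we have $j\le T$.

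If $\rho_j=1$, then $\partial_{k_j}F\le-\gamma_2$, a contradiction. Hence $j$ is active and $|\langle\vh_j,\xi\rangle|<2$. Two cases remain.

If $\|\xi\|\le r_0$, then $\chi_j=1$ and $\nabla_\xi\chi_j=0$. By Lemma~\ref{le:episode}(b), the gradient of $F$ in $(\bar s,\xi)$ has norm at least $\gamma_1c_1-\gO(\gamma_2)$. This exceeds $\gamma_2$ if $\gamma_2$ is small.

If $\|\xi\|>r_0$, differentiate in the direction $\xi/\|\xi\|$. The square root contributes at least $\gamma_2/\sqrt2$. By Lemma~\ref{le:episode}(a) and the compact support of $\Gamma'$, all other terms contribute $\gO(1/\|\xi\|)$, with a constant independent of $r_0$. For large $r_0$, the derivative is at least $\gamma_2/2$.
\end{proof}

\subsection{The Bilevel Instance}
The lower-level variable is $y=(y_t,y_s,y_b,w)\in\R^3\times\R^{2Q}$. Let $M_i$ act as the matrix $M$ of Lemma~\ref{le:link} on $(\ve_{j,\ell,0},\dots,\ve_{j,\ell,n})$, for every $\ell$ and every episode $j$ of epoch $i$, and as zero on the orthogonal complement. Define
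\[
\varphi_i(w)=\frac\mu2\big(1-\Gamma(\|w\|/a)\big)\,w^\top M_iw,
\]
with $\varphi_i=0$ if $n=0$. Let $\psi(w)=\psi_0(\|w\|)$, where $\psi_0=0$ on $[0,\mu]$ and $\psi_0''(r)=\min\{r-\mu,2\}$ for $r\ge\mu$.

For active $j$, let $G_j$ and $\widehat G_j$ denote $G$ and $\widehat G$ evaluated at
\[
s=\frac{y_s}\eta,\quad u_\ell=\frac{\langle\ve_{j,\ell,0},w\rangle}{\alpha_0\eta},\quad u'_\ell=\frac{\langle\ve_{j,\ell,n},w\rangle}{\alpha_n\eta},\quad\theta=\frac{\langle\vh_j,w\rangle}\eta,\quad b=\frac{y_b}\eta.
\]
Put $\gG=\gamma_1\sum_j\chi_jG_j$ and $\widehat\gG=\gamma_1\sum_j\chi_j\widehat G_j$, with sums over active episodes. The instance is
\begin{align*}
f(x,y)&=\delta^2F_0(x/\delta)+y_b,\qquad g=g_0+g_1,\qquad g_1=\eta^3\Big(\frac{\kappa\eta}2\gG^2-\widehat\gG\Big),\\
g_0&=\frac{y_t^2}{2S}-\delta t\,y_t+\frac\mu2\big(y_s^2+y_b^2+\|w\|^2\big)-\mu S\delta\big(\bar s\,y_s+\langle\xi,w\rangle\big)+\psi(w)+\sum_i\omega\Big(\frac{y_t}D-i\Big)\varphi_i(w).
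\end{align*}

\begin{lemma}\label{le:class}
If $\nu$ and $c_0$ are small enough, then for every choice of the hidden vectors:
\begin{itemize}
\item[(a)] $f,\nabla f,\nabla g,\nabla^2g$ are $\gO(1)$-Lipschitz, $g$ is $\frac\mu4$-strongly-convex in $y$, and $y^*(\cdot)$ is $\gO(S)$-Lipschitz;
\item[(b)] $\Phi(x)=\delta^2F(x/\delta)$ for all $x$, and $y^*(0)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The claims about $f$ follow from Lemma~\ref{le:land} and $\delta\sqrt T\lesssim1$.

\emph{The term $g_1$.} In the variables $(x,y)/\eta$, the $k$-th derivative of $\chi_j$ is $\gO((\eta/\delta)^k)=\gO(m^{-2k/3})$, by \eqref{eq:rel}. By the Leibniz rule, $\gG$ and $\widehat\gG$ obey the bounds of Lemma~\ref{le:episode}(c) in these variables, and $|\gG|\lesssim m$. The second and third derivatives of $\gG^2$ are then $\gO(m^{4/3})$ and $\gO(m)$. Returning to $(x,y)$ and using $\kappa\eta m\le1$, we obtain
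\begin{align}\label{eq:g1}
\|\nabla^2g_1\|\lesssim\eta m^{2/3}\le\delta\le c_0\mu,\qquad\|\nabla^3g_1\|\lesssim1.
\end{align}

\emph{Smoothness of $g_0$.} Write $r=\|w\|$. The eigenvalues of $\nabla^2\psi$ are $\psi_0''(r)$ and $\psi_0'(r)/r$. They lie in $[0,2]$, and they are at least $r/8-\mu/4$ when $r\le2$. The Hessian of $\psi$ is $\gO(1)$-Lipschitz, because $\psi_0''$ is $1$-Lipschitz and $\psi_0''/r+\psi_0'/r^2\lesssim1$.

Since $\mu\|M_i\|\le4\nu a$, we have $\|\nabla^k\varphi_i\|\lesssim\nu ar^{2-k}$ for $k\le2$, and $\|\nabla^3\varphi_i\|\lesssim\nu$. The function $\varphi_i$ is convex on $\{r\le a\}$ and vanishes for $r\ge2a$. At most one $i$ contributes near any point, and $D\ge a$. Hence $\nabla^2g_0$ is bounded and $\gO(1)$-Lipschitz.

\emph{Strong convexity.} Let $d=(d_t,d_s,d_b,d_w)$ be a direction in $y$, and suppose $r\le2a$. The second derivative of $\omega(y_t/D-i)\varphi_i(w)$ along $d$ is at least
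\[
-\gO(\nu)\Big(r\|d_w\|^2+\frac{ar}D|d_t|\|d_w\|+\frac{ar^2}{D^2}d_t^2\Big)\ge-\gO(\nu)\Big(r\|d_w\|^2+\frac{a^3}{D^2}d_t^2\Big).
\]
By \eqref{eq:D}, $a^3/D^2\le1/S$. For small $\nu$, the matrix $H_0=\nabla_y^2g_0$ therefore satisfies, at every point,
\begin{align}\label{eq:H0}
d^\top H_0d\ge\frac{d_t^2}{2S}+\frac\mu2\big(d_s^2+d_b^2+\|d_w\|^2\big)+\frac r{16}\mathbf 1_{\{r\le2a\}}\|d_w\|^2.
\end{align}
In particular, $H_0\succeq\frac\mu2I$. Choose $c_0$ so that \eqref{eq:g1} gives $\|\nabla^2g_1\|\le\mu/4$. Then $g$ is $\frac\mu4$-strongly-convex in $y$.

\emph{The solution map.} The matrix $J_0=\nabla_x\nabla_yg_0$ is the sum of a matrix of norm $\mu S$ and a single entry $-1$ in the column of $y_t$. Let $d$ be the $y_t$-column of $H_0^{-1}$. Then $d_s=d_b=0$ and $d_t=d^\top H_0d\ge d_t^2/(2S)$, so $|d_t|\le2S$.

The $(w,y_t)$ block of $H_0$ has norm $\gO(r)$ and vanishes for $r>2a$. The $w$-rows of the equation defining $d$, together with \eqref{eq:H0}, thus give $\|d_w\|\lesssim|d_t|$. Hence $\|H_0^{-1}J_0^\top\|\lesssim S$. Since $\|H_0^{-1}\|\|\nabla^2g_1\|\le\frac12$, we also have $\|H^{-1}J^\top\|\lesssim S$.

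(b) If $\chi_j(X)=0$ for all $j$, then $g_1(x,\cdot)=0$. So $y_b^*=0$ and $\Phi=\delta^2F_0=\delta^2F$. This case includes $x=0$, where $y^*=0$.

Otherwise, $\chi_j(X)\ne0$ for one episode $j$, which belongs to some epoch $i$. Then $|t/E-i|<\frac14$ and $\|\xi\|\le2r_0$. Consider the point
\[
y_t=S\delta t,\qquad y_s=S\delta\bar s,\qquad w=S\delta(I+M_i)^{-1}\xi,\qquad y_b=\kappa\eta^2\gG,
\]
noting that $\gG$ does not depend on $y_b$. For small $c_0$, \eqref{eq:rel} gives $\|w\|<\mu$ and $|y_b|<\eta$. Also $y_t/D=t/E$, and $a\ge\mu$ if $n\ge1$. Near this point, therefore,
\[
g(x,y)=\frac{y_t^2}{2S}-\delta t\,y_t+\frac\mu2\big(y_s^2+w^\top(I+M_i)w\big)-\mu S\delta\big(\bar s\,y_s+\langle\xi,w\rangle\big)+\frac\mu2\big(y_b-\kappa\eta^2\gG\big)^2.
\]
The gradient in $y$ vanishes at the point, so it is $y^*(x)$. Among the vectors of one link, $\xi$ is orthogonal to all but $\ve_{j,\ell,0}$. Lemma~\ref{le:link} and \eqref{eq:rel} then give $u_\ell=u'_\ell=m\langle\ve_{j,\ell,0},\xi\rangle$, $s=m\bar s$ and $\theta=m\langle\vh_j,\xi\rangle$. Hence $y_b^*=\delta^2\gamma_1\chi_jG_j^\circ/m$, as required.
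\end{proof}

\subsection{The Resisting Oracle}
\begin{lemma}\label{le:resist}
For every deterministic algorithm that makes fewer than $Tm(n+1)/24$ calls, the hidden vectors can be chosen so that its output has $k_T=0$.
\end{lemma}
\begin{proof}
\emph{Charge} a query $(x,y,d)$ to epoch $i$ if $|t/E-i|<\frac12$ or $|y_t/D-i|<\frac12$. A query is charged to at most two epochs. All terms involving the work vectors of any other epoch vanish near it. We fix the hidden vectors by two rules.
\begin{itemize}
\item When a query is charged to an epoch, we fix the next work vector of that epoch, if one remains. We choose it orthogonal to the earlier vectors of the epoch. We also choose it orthogonal to $\xi$, $w$ and the $w$-block of $d$, for each query charged to this epoch so far, including the current one.
\item We fix $\vk_j$ as soon as all work vectors of episodes $1,\dots,j$ are fixed. We choose it orthogonal to the earlier key vectors and to $\xi'$ for all queries so far.
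\end{itemize}
The $l$-th work vector of an epoch faces fewer than $4l\le Q$ linear constraints, so it exists. The key space is also large enough. When the algorithm stops, we fix the remaining vectors under the same constraints, and take the remaining key vectors orthogonal to the output as well.

We must check that each answer is determined by the vectors fixed when it is given. Call a vector \emph{old} if it was fixed before the current query. The query is orthogonal to all non-old key vectors and to all non-old work vectors of its charged epochs.

\emph{Keys.} Suppose $\vk_j$ is not old. Then $k_j=k_{j+1}=0$ at the query. Every term involving $k_j$ vanishes near the query, except possibly $\omega(t-j)\Gamma(k_{j-1})\rho_j\Sigma(k_j)$. This term also vanishes if $\vk_{j-1}$ is not old. Otherwise, the second rule shows that $j$ is active and $\vh_j$ is not old, and then $\omega(t-j)\rho_j$ vanishes near the query. In particular, $f$ involves only old vectors near the query.

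\emph{The terms $G_j$ and $\widehat G_j$.} These matter only if the epoch of $j$ is charged and $\vk_{j-1}$ is old. In that case, all work vectors of earlier episodes are old. The functions $\Gamma$ and $V$ vanish near $0$, and the last sum in \eqref{eq:G} vanishes termwise for $|\theta|\le\frac12$. So a non-old vector can enter only through $\Gamma(\zeta'_{\ell-1})\Sigma(\zeta_\ell)$ or $\Gamma(\zeta'_m)\Sigma(\theta)$, and only if all vectors preceding it in the epoch are old. It is then the vector just fixed.

\emph{The terms $\varphi_i$.} Their contribution depends on $M_i$ only through $M_iw$ and $M_id_w$. The matrix $M_i$ is tridiagonal in the order of the epoch, so these products involve only the old vectors and the one just fixed.

Thus all answers agree with the final instance. Each query fixes at most two work vectors, and there are at least $Tm(n+1)/12$ of them. Some work vector is therefore unfixed when the algorithm stops. Hence so is $\vk_T$, and the output has $k_T=0$.
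\end{proof}

\subsection{Completing the Proof}
By Lemmas~\ref{le:land} and~\ref{le:class}, there is an absolute constant $C_0\ge4$ with the following properties. The Lipschitz constants in Assumption~\ref{as:lip} and the gap $\Phi(0)-\inf\Phi$ are at most $C_0$. The function $g$ is $\mu/C_0$-strongly-convex in $y$, and $y^*(\cdot)$ is $C_0S$-Lipschitz.

The pair $f(x/C_0,y)/C_0$, $g(x/C_0,y)/C_0$ therefore satisfies Assumptions~\ref{as:geo}--\ref{as:init} with parameters $C_0^2\kappa$ and $S$. Its hypergradient has norm at least $\gamma_2\delta/(2C_0^2)$ wherever $k_T=0$. We can raise its lower-level dimension from $2Q+3$ to any larger $q$ by adding uncoupled coordinates with cost $y_l^2/2$. Neither change affects Lemma~\ref{le:resist}.

Now take $\kappa,S,q,\epsilon$ as in Theorem~\ref{th:low}. Run the construction with
\[
\kappa'=\lfloor\kappa/C_0^2\rfloor,\qquad S'=\min\{\lfloor S\rfloor,\kappa'\},\qquad\delta=4C_0^2\sqrt\epsilon/\gamma_2.
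\]
If $C$ is large, then $\kappa'\asymp\kappa$, $S'\asymp S$ and $\kappa'S'\delta\le c_0$. No point with $k_T=0$ is $\epsilon$-stationary.

Let $n\ge0$ be the largest integer with $n^2\le\nu\kappa'$ and $2Q+3\le q$. It exists by \eqref{eq:Q}, because $q\ge C\kappa S^2$. Lemma~\ref{le:resist} gives
\[
\gC(\kappa,S,q,\epsilon)\ge\frac{Tm(n+1)}{24}\gtrsim\frac{\kappa S^2}\epsilon(n+1).
\]
The integer $n+1$ violates one of the two conditions. By \eqref{eq:Q}, at least one of the following holds:
\[
(n+1)^2\gtrsim\kappa,\qquad(n+1)^3\gtrsim\bar q,\qquad(n+1)^4\gtrsim\bar q\sqrt{\kappa/S}.
\]
Together with $n+1\ge1$, this proves Theorem~\ref{th:low}. \qed

\end{document}
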